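\documentclass[a4paper,12pt]{article}
\usepackage[top=0.75in,bottom=1in,left=0.75in,right=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{expl}{Example}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\LARGE\bf Rationing and Price Equilibrium in Sponsored Search Markets with Many Engines and Keywords}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Chiu showed that two search engines selling one keyword have a stable pair of prices when
advertisers can split their budgets. Each of these prices is optimal with the division of advertisers
held fixed. In this paper advertisers move when a price changes, and any number of engines sell any
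number of keywords, in fixed supply, to advertisers with known linear values and budgets. The outcome
depends on how oversubscribed keywords are \emph{rationed}. If they go to the highest budget-paced
bids, the market-clearing prices are an exact Nash equilibrium, no coalition of engines can raise its
joint revenue, and each engine has the same expected revenue in all coarse correlated equilibria. In a
connected market with at least two engines, the coarse correlated equilibrium is unique. Among the
rules that maximize a spending-weighted, continuous, strictly increasing score of value per dollar,
this is the \emph{only} one for which a pure equilibrium always exists. Proportional, uniform and
highest-value-first rationing also fail, already with two engines and two advertisers. Under every
rule satisfying a no-waste condition, the clearing prices are an exact equilibrium if each engine
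sells one keyword and a $2$-approximate equilibrium in general. No prices chosen independently of the
rule can guarantee a smaller factor.
\end{abstract}

\section{Introduction}
Search engines earn their income by selling the attention of their users. The sale involves
\emph{users}, whose queries create a limited supply of attention for each keyword;
\emph{advertisers}, who have a value for each unit of attention and a budget; and \emph{engines},
which set the prices. One budget pays for many keywords on several engines, so a change in one price
moves money throughout the market.

Liu and Chiu \cite{LC} described this market by a three-stage game between two engines and one
keyword. Users pick an engine in Stage I, engines post prices in Stage II, and advertisers respond in
Stage III. Their main result \cite[Theorem 2]{LC} is that splittable budgets restore the existence of
an equilibrium price pair. In such a pair every advertiser goes to an engine it prefers, and each
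price is the monopoly price for the budgets that the engine has received. They listed many engines,
many keywords and strategic advertisers as directions for further work.

This notion does not examine what follows a price change. Advertisers who leave an engine may find the
rival sold out, or may displace its customers, who then spend elsewhere. An engine with several
keywords can even create a shortage on one of them to sell another at a higher price. Do the prices
survive these deviations? Does any equilibrium exist, and does it determine the revenues? We answer
these questions for Stages II and III, taking the supplies from Stage I as given and assuming that
values and budgets are known. Our contributions are the following.
\begin{itemize}
  \item Suppose that a keyword goes to the highest budget-paced bids, and the winners pay the posted
  price. We call this the \emph{bid rule}. For any number of engines and keywords and arbitrary linear
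  values, the clearing prices are then a Nash equilibrium that no coalition can improve on, even with
  side payments. Every coarse correlated equilibrium yields the clearing revenues in expectation. If
  there are at least two engines and split budgets connect the keywords, the clearing prices are the
  only coarse correlated equilibrium (Theorem \ref{theo:bid}).
  \item The bid rule maximizes the spending-weighted logarithm of value per dollar. If the logarithm
  is replaced by any continuous, strictly increasing function that is not an affine transform of it,
  some duopoly has no pure equilibrium at all. The same holds for proportional, uniform and
  highest-value-first rationing (Theorem \ref{theo:only}).
  \item Under every rule satisfying a no-waste condition, no engine can more than double its revenue
  by leaving the clearing prices. With one keyword per engine it cannot gain at all, and under fixed
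  priority lists we obtain a subgame perfect equilibrium in which advertisers also split their budgets
  strategically (Theorem \ref{theo:any}). The factor $2$ is optimal for prices that do not depend on
  the rule. For a single priority rule, no factor below the golden ratio can be guaranteed (Theorem
  \ref{theo:lower}).
\end{itemize}

Section \ref{sec:related} reviews earlier work and Section \ref{sec:model} sets up the market and the
rationing rules. Section \ref{sec:bid} analyzes the bid rule, Section \ref{sec:other} treats the other
rules, and Section \ref{sec:conclusion} lists the questions that remain.

\section{Related Work}\label{sec:related}
Two lines of research bear on our problem. The first studies \emph{market clearing}. The market of
\cite{LC} is a quasi-linear Fisher market with two goods. For any number of goods, clearing prices
exist, are unique and are given by a convex program \cite{CYZ,Cole,FGL}. Conitzer et al.\
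\cite{Conitzer} identified them with the first-price pacing equilibrium, and Finster, Goldberg and
Lock \cite{FGL} proved that they maximize a single seller's revenue among prices that cause no excess
demand. So the extension of the fixed point of \cite{LC} to many engines is known, and we use it as a
starting point. Caragiannis, Ipsen and Skoulakis \cite{CIS} showed that the pacing equilibrium earns
at least half of a single seller's optimal revenue, which gives our factor $2$ when one engine owns
every keyword.

The second line studies \emph{strategic sellers} with limited supply. For a homogeneous good, Madden
\cite{Madden} showed that elastic demand makes the clearing price an equilibrium for a range of
rationing rules. Chaudhury, Garg, Sharma and Song \cite[Appendix F]{CGSS} sketch an argument that
clearing prices are a Nash equilibrium in a linear market with one good per seller. The sketch does
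not treat displaced buyers, and Example \ref{expl:ties} shows that a condition on rationing is needed.
Chaudhury, Garg, Huang and Sharma \cite{RARE} consider one good per seller and Pareto optimal
rationing. They show that Nash equilibria may not exist for piecewise-linear concave utilities, and
propose a weaker concept.

The closest work is that of Li and Tang \cite{LT}, whose sellers own several goods in a linear Fisher
market where leftover money has no value. They prove that the clearing prices form a \emph{maximin}
equilibrium: each deviation is evaluated at the revenue-maximizing stable allocation that is worst for
the deviator. They show that other maximin equilibria can have different revenues, and that equilibria
may not exist with personalized prices. They also give an example \cite[Section 5]{LT} in which a
seller that controls priorities gains by cutting one price and pushing a buyer onto a dearer good.
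Our negative results build on that deviation.

Several of our tools come from elsewhere. The bid rule combines the pacing of \cite{Conitzer} with
posted prices. Its linear program is a fixed-price relative of Shmyrev's program and of markets with
earning limits \cite{Shmyrev,Cole}, and its cut-offs act like the waiting costs of \cite{Barzel}.
Comparing the budgets and capacities attached to a set of goods is a standard argument for linear
markets \cite{DPSV}, and our quota rules follow Dr\`eze \cite{Dreze}. To our knowledge, what is new is
an exact equilibrium with unique revenues for multi-keyword sellers under one rule that ignores
ownership, the converse singling out that rule, and the bounds for competing engines under the other
rules.

\section{The Oligopoly Market Model}\label{sec:model}
There are $m$ advertisers and $n$ engines. Engine $j$ sells a nonempty finite set $\K_j$ of keywords.
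The same query on two engines counts as two keywords, so the sets $\K_j$ are disjoint; let $\K$ be
their union. Keyword $k$ has supply $S_k>0$. Advertiser $i$ has budget $B_i>0$ and value $v_{ik}\geq0$
for each unit of $k$, and every keyword has positive value to some advertiser. The duopoly of
\cite{LC} has one keyword per engine, $v_{i1}=v_i$ and $v_{i2}=\rho_iv_i$.

\subsection{Clearing Prices}
In Stage II each engine posts a price $p_k>0$ for each of its keywords. We call $p_kS_k$ the
\emph{capacity} of $k$. An \emph{option} is a keyword or the symbol $0$, which stands for keeping the
money; we set $v_{i0}=p_0=1$. The \emph{return} of option $k$ to advertiser $i$ is
$r_{ik}=v_{ik}/p_k$.

An \emph{allocation} at $p$ specifies the money $b_{ik}\geq0$ that each advertiser puts on each option,
subject to
\begin{equation*}
  \sum_{k\in\K\cup\{0\}}b_{ik}=B_i,\qquad b_{ik}=0\ \mbox{ if } r_{ik}<1,\qquad
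  R_k\triangleq\sum_i b_{ik}\leq p_kS_k\ \mbox{ for } k\in\K .
\end{equation*}
Advertiser $i$ \emph{uses} $k$ if $b_{ik}>0$, and its utility is $\sum_k(r_{ik}-1)b_{ik}$. Keyword $k$
is \emph{sold out} if $R_k=p_kS_k$. We write $R(A)=\sum_{k\in A}R_k$ for a set of keywords and
$B(I)=\sum_{i\in I}B_i$ for a set of advertisers. Engine $j$ earns $R(\K_j)$.

An allocation is \emph{clearing} if every keyword is sold out and every advertiser uses only its
options of highest return. We rely on the following known result.

\begin{prop}[{\cite{CYZ}, \cite[Theorem 1]{FGL}}]\label{prop:clearing}
Exactly one price vector $p^*$ admits a clearing allocation.
\end{prop}

Fix a clearing allocation $b^*$, and define
\begin{equation*}
  R^*(A)=\sum_{k\in A}p_k^*S_k,\qquad \beta_i=\max_{k\in\K\cup\{0\}}\frac{v_{ik}}{p^*_k}\geq1 .
\end{equation*}
Let $\Gamma(A)$ be the set of advertisers that use some keyword of $A$ in $b^*$, so that
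$B(\Gamma(A))\geq R^*(A)$. The market is \emph{connected} if $b^*$ can be chosen so that, for every
nonempty proper subset $A$ of $\K$, some advertiser uses both a keyword in $A$ and a keyword outside
$A$. In that case we choose $b^*$ in this way.

At an equilibrium pair of \cite{LC}, both supplies are sold and all advertisers use their best options.
That pair is therefore $p^*$, and the market is connected when an advertiser buys from both engines.

\subsection{Rationing in Stage III}
At other prices some keywords may be oversubscribed. We allow any way of sharing them that meets the
following no-waste condition.

\begin{defn}\label{defn:adm}
An allocation is \emph{admissible} if there is a set $F$ of sold-out keywords with this property:
whenever $i$ uses an option $k$, and $l$ is an option outside $F$, we have $r_{ik}\geq r_{il}$, with
strict inequality if $k\in F$.
\end{defn}

The keywords in $F$ are the rationed ones. The strict inequality says that they are not given to
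advertisers who are equally happy with an unrationed option. We will often use the following
consequence:
\begin{equation}\label{eq:unsold}
  \mbox{if keyword $l$ is not sold out, then each $i$ uses only options of return at least $r_{il}$.}
\end{equation}

\begin{defn}
A \emph{rule} selects an admissible allocation at every price vector, and a clearing allocation at
$p^*$. Given a rule and $\alpha\geq1$, a price vector is an \emph{$\alpha$-equilibrium} if no engine
can earn more than $\alpha$ times its revenue by changing its own prices. A $1$-equilibrium is a pure
\emph{Nash equilibrium}.
\end{defn}

The requirement at $p^*$ is the convention of \cite{LC} that indifferent advertisers take the remaining
supply. A \emph{coarse correlated equilibrium} is a distribution of price vectors under which no engine
can raise its expected revenue by switching to fixed prices of its own. Mixed and correlated equilibria
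are special cases. Rules are assumed Borel measurable whenever we take expectations.

\begin{expl}\label{expl:ties}
Property (\ref{eq:unsold}) alone would not make $p^*$ an equilibrium, even with one keyword per engine.
Take three such engines and three advertisers, with unit supplies and budgets and value vectors
$(4,4,0)$, $(0,4,3)$ and $(0,0,3)$. Then $p^*=(1,1,1)$. At prices $(1,1,2)$, give keyword 2 to
advertiser 1, and let the other two share keyword 3. Property (\ref{eq:unsold}) holds, yet engine 3
has doubled its revenue.
\end{expl}

The familiar rules work through quotas. Let $Q_{ik}:[0,1]\to[0,B_i]$ be continuous and non-increasing,
with $Q_{ik}(0)=B_i$ and $Q_{ik}(1)=0$. An allocation \emph{follows the quotas} if there are levels
$z_k\in[0,1]$, positive only for sold-out keywords, such that $b_{ik}\leq Q_{ik}(z_k)$ for all $i$ and
$k\in\K$, with equality whenever $i$ uses an option of return below $r_{ik}$. Three examples are
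\begin{align*}
  \mbox{\emph{proportional} rationing:}\quad & Q_{ik}(z)=(1-z)B_i,\\
  \mbox{\emph{uniform} rationing:}\quad & Q_{ik}(z)=\min\{B_i,(1-z)\textstyle\max_{i'}B_{i'}\},\\
  \mbox{\emph{priority} rationing:}\quad & Q_{ik}(z)=B_i\min\{1,\max\{0,m(1-z)-\nu_{ik}+1\}\}.
\end{align*}
Here $\nu_{ik}\in\{1,\ldots,m\}$ is the position of $i$ in a fixed list for keyword $k$. Once the quota
of $i$ is below $B_i$, everyone later in the list has quota zero. Algorithm 2 of \cite{LC} serves the
highest values first, and thus corresponds to listing the advertisers by value.

\begin{lem}\label{lem:quota}
At every price vector, some admissible allocation follows the quotas.
\end{lem}
\begin{proof}
Take $\eta>0$ smaller than every nonzero difference $|r_{ik}-r_{il}|$. For $w\in[0,2]^{\K}$, put
$z_k=\max\{w_k-1,0\}$, $\tilde r_{ik}=r_{ik}-\eta\min\{w_k,1\}$ and $\tilde r_{i0}=1$. Let each
advertiser divide $B_i$ among the options to maximize $\sum_k\tilde r_{ik}b_{ik}$, subject only to
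$b_{ik}\leq Q_{ik}(z_k)$ for $k\in\K$. Let each $w_k$ maximize $w_k(R_k-p_kS_k)$. The feasible sets are
nonempty, compact and convex. They vary continuously with $w$, since money above a quota can be moved
to option $0$. The theorems of Berge and Kakutani give a fixed point $(b,w)$.

If $R_k>p_kS_k$, then $w_k=2$ and all quotas for $k$ vanish, which is absurd. If $R_k<p_kS_k$, then
$w_k=0$. So capacities are respected and the keywords in $F=\{k:w_k>0\}$ are sold out. Suppose $i$ uses
$k$. It could move money to any other option $l\notin F$, so $\tilde r_{ik}\geq r_{il}$. This gives
$r_{ik}\geq1$ and admissibility. If $r_{il}>r_{ik}$, then $\tilde r_{il}>\tilde r_{ik}$, so the quota
of $i$ for $l$ binds.
\end{proof}

A clearing allocation follows the quotas with $z=0$, so every system of quotas defines at least one
rule. Our statements about a named rule hold for every admissible way of resolving its ties.

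\subsection{The Bid Rule and Its Linear Program}
Advertising systems commonly enforce a budget by \emph{pacing}: all values of advertiser $i$ are
multiplied by one factor $\gamma_i\leq1$, which is below $1$ only if the budget is exhausted. The bid
rule gives each keyword to the highest paced bids, provided they reach the posted price, and charges
the posted price.

\begin{defn}\label{defn:bid}
The \emph{bid rule} selects an allocation for which there are multipliers $\gamma_i\in(0,1]$ and
cut-offs $\pi_k\geq p_k$, with $\pi_0=1$, such that
\begin{enumerate}[(i)]
  \item $\gamma_iv_{ik}\leq\pi_k$ for every option $k$, with equality if $i$ uses $k$;
  \item every keyword with $\pi_k>p_k$ is sold out.
\end{enumerate}
\end{defn}

The multipliers are computed by the system and are not strategic choices. The conditions treat all
advertisers alike and do not refer to the owners of the keywords.

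More generally, let $g:[1,\infty)\to\mathbb{R}$ be continuous and strictly increasing. The \emph{score
rule} for $g$ selects a solution of the linear program
\begin{equation}\label{eq:LP}
  \mbox{maximize}\quad\sum_{i}\sum_{k:\,r_{ik}\geq1}b_{ik}\,g(r_{ik})\quad\mbox{over all allocations at $p$,}
\end{equation}
where $k$ ranges over options. For instance, $g(r)=r-1$ maximizes the aggregate utility of advertisers.
At $p^*$, a clearing allocation solves (\ref{eq:LP}) for every $g$.

\begin{lem}\label{lem:LP}
Program (\ref{eq:LP}) has a solution, and all its solutions are admissible. For $g=\ln$, they are
exactly the allocations of Definition \ref{defn:bid}.
\end{lem}
\begin{proof}
The feasible set is a nonempty polytope. By duality, $b$ is optimal if and only if there are
$\mu_i\in\mathbb{R}$ and $\lambda_k\geq0$, with $\lambda_k>0$ only for sold-out keywords, such that
$g(r_{ik})\leq\mu_i+\lambda_k$ whenever $r_{ik}\geq1$, with equality if $i$ uses $k$. Put
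$F=\{k:\lambda_k>0\}$. If $i$ uses $k$ and $l\notin F$, then either $r_{il}<1\leq r_{ik}$ or
$g(r_{ik})\geq g(r_{il})+\lambda_k$. Hence $b$ is admissible.

For $g=\ln$, the substitution $\gamma_i=e^{-\mu_i}$, $\pi_k=p_ke^{\lambda_k}$ turns these conditions
into Definition \ref{defn:bid}. Option $0$ gives $\gamma_i\leq1$, and this implies the inequality in
(i) for the pairs with $r_{ik}<1$.
\end{proof}

The proof of admissibility also works when $g$ depends on the advertiser. An allocation that is Pareto
optimal for the advertisers at $p$ maximizes a sum of their utilities with strictly positive weights
\cite{Isermann}. So all Pareto optimal allocations are admissible too.

\section{Competition Under the Bid Rule}\label{sec:bid}
We first compare the cut-offs with the clearing prices. In the next two lemmas $p$ is arbitrary and
$(b,\gamma,\pi)$ is as in Definition \ref{defn:bid}.

\begin{lem}\label{lem:floor}
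We have $\pi_k\geq p^*_k$ for every keyword. In particular, a keyword priced below $p_k^*$ is sold out,
whatever the other prices are.
\end{lem}
\begin{proof}
Suppose that $D=\{k\in\K:\pi_k<p_k^*\}$ is nonempty. If $i$ uses $k\in D$ in $b^*$, then
$1/\gamma_i\geq v_{ik}/\pi_k>\beta_i$. Every option $l\notin D$ has
$v_{il}/\pi_l\leq\beta_i<1/\gamma_i$, so $i$ does not use it in $b$. Thus all of $\Gamma(D)$ spend
their whole budgets on $D$, and
\begin{equation*}
  R^*(D)\leq B(\Gamma(D))\leq R(D)\leq\sum_{k\in D}\pi_kS_k<R^*(D),
\end{equation*}
a contradiction.
\end{proof}

\begin{lem}\label{lem:ceiling}
Let $U=\{k\in\K:\pi_k>p_k^*\}$, and let $I$ be the set of advertisers that use a keyword of $U$ in $b$.
Every $i\in I$ has $\beta_i>1$ and spends its whole budget on $U$ in $b^*$. Moreover,
\begin{equation}\label{eq:ceiling}
  R(U)\leq B(I)\leq R^*(U),\qquad\mbox{and}\qquad R_k\leq p_k^*S_k\ \mbox{ for } k\in\K\setminus U .
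\end{equation}
\end{lem}
\begin{proof}
If $i$ uses $k\in U$ in $b$, then $1\leq1/\gamma_i=v_{ik}/\pi_k<\beta_i$. If it used an option
$l\notin U$ in $b^*$, we would have $\beta_i=v_{il}/p_l^*\leq v_{il}/\pi_l\leq1/\gamma_i$. This proves
the first claim and the first part of (\ref{eq:ceiling}). The second part follows from
$p_k\leq\pi_k\leq p_k^*$.
\end{proof}

The first lemma lets every engine secure almost its clearing revenue. The second shows that there is no
further money to share. Together they lead to our main theorem.

\begin{theo}\label{theo:bid}
Under the bid rule, the following hold in every market.
\begin{enumerate}[(a)]
  \item If $p$ agrees with $p^*$ outside a set $A\subseteq\K$, then $R(A)\leq R^*(A)$. Thus $p^*$ is a
  Nash equilibrium, and no coalition of engines can raise its joint revenue by deviating from it.
  \item In every coarse correlated equilibrium, engine $j$ has expected revenue $R^*(\K_j)$.
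  \item If $n\geq2$ and the market is connected, the only coarse correlated equilibrium is to post
  $p^*$ with probability one.
\end{enumerate}
\end{theo}
\begin{proof}
(a) A keyword $k\in U\setminus A$ has $\pi_k>p_k^*=p_k$, so $R_k=p_k^*S_k$. Subtracting these keywords
from (\ref{eq:ceiling}) gives $R(U\cap A)\leq R^*(U\cap A)$. The second part of (\ref{eq:ceiling})
covers $A\setminus U$.

(b) By Lemma \ref{lem:floor}, engine $j$ earns $(1-\eps)R^*(\K_j)$ by posting $(1-\eps)p_k^*$ on its
keywords. Its expected revenue is therefore at least $R^*(\K_j)$. By (a) with $A=\K$, the total revenue
never exceeds $R^*(\K)$. So equality holds for each engine, and $R(\K)=R^*(\K)$ almost surely.

(c) In view of the last equality, it is enough to show that $p\leq p^*$ almost surely. Suppose not.
Then there is a vector $p\not\leq p^*$ with $R(\K)=R^*(\K)$. At this vector $U\neq\varnothing$, and all
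inequalities in (\ref{eq:ceiling}) are equalities. From $B(I)=R^*(U)$ we get $I=\Gamma(U)$. By Lemma
\ref{lem:ceiling} these advertisers use only $U$ in $b^*$, so connectedness gives $U=\K$. We conclude
that $\beta_i>1$ for all $i\in\Gamma(\K)$.

Since $n\geq2$, there is an engine $j$ for which the random variable
\begin{equation*}
  \tau=\max_{k\in\K\setminus\K_j}p_k/p_k^*
\end{equation*}
exceeds $1$ with positive probability. Let $\delta$ be the smallest positive entry of $b^*$. Take
$\eps>0$ with $\eps R^*(\K)<\delta$ and $1+\eps<\beta_i$ for all $i\in\Gamma(\K)$. Let engine $j$ switch
to the prices $(1+\eps)p_k^*$. For any realization of the other prices, consider the resulting
allocation and the set $D=\{k\in\K:\pi_k\leq(1+\eps)p_k^*\}$.

Each $i\in\Gamma(D)$ has $1/\gamma_i\geq\beta_i/(1+\eps)$, while $v_{il}/\pi_l<\beta_i/(1+\eps)$ for
every option $l\notin D$, including $l=0$. So $i$ spends its whole budget on $D$, and
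\begin{equation}\label{eq:level}
  B(\Gamma(D))\leq R(D)\leq(1+\eps)R^*(D)<R^*(D)+\delta .
\end{equation}
If $D$ were a nonempty proper subset of $\K$, connectedness would give
$B(\Gamma(D))\geq R^*(D)+\delta$. Two cases remain.
\begin{enumerate}[(i)]
  \item $D=\varnothing$. All keywords of $j$ are sold out, and it earns $(1+\eps)R^*(\K_j)$.
  \item $D=\K$. Then $\tau\leq1+\eps$. The total revenue is at least $R^*(\K)$ by (\ref{eq:level}), and
  the rivals earn at most $\tau R^*(\K\setminus\K_j)$. So $j$ earns at least
  $R^*(\K_j)-\max\{\tau-1,0\}R^*(\K)$.
\end{enumerate}
By (b), the expected gain from the switch is at least
\begin{equation*}
  \eps\Big(R^*(\K_j)\,\mbox{Prob}\{\tau>1+\eps\}-R^*(\K)\,\mbox{Prob}\{1<\tau\leq1+\eps\}\Big).
\end{equation*}
As $\eps\to0$, the bracket tends to $R^*(\K_j)\,\mbox{Prob}\{\tau>1\}>0$. This contradicts the
equilibrium condition.
\end{proof}

In the duopoly of \cite{LC}, when an advertiser buys from both engines, the price pair found there is
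thus the only pure, mixed or correlated equilibrium under the bid rule. Connectedness cannot simply be
dropped from (c): an engine whose only customer is captive and has a very high value can raise its
price without changing any revenue.

The proof of (b) also applies to repeated play. If each engine has average regret at most $\eps$
against all fixed prices, then the average revenue of engine $j$ lies between $R^*(\K_j)-\eps$ and
$R^*(\K_j)+(n-1)\eps$.

\section{Competition Under Other Rules}\label{sec:other}
In this section we ask how much of Theorem \ref{theo:bid} depends on the bid rule.

\subsection{A Guarantee for Every Rule}
Under an arbitrary rule, the keywords whose prices are raised can attract extra money. The next theorem
bounds this money by the clearing revenue of the keywords whose prices are cut.

\begin{theo}\label{theo:any}
For any prices $p$, let $U=\{k:p_k>p_k^*\}$ and $D=\{k:p_k<p_k^*\}$. Every admissible allocation at $p$
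satisfies
\begin{equation}\label{eq:any}
  R(U)\leq R^*(U)+R^*(D).
\end{equation}
This has the following consequences.
\begin{enumerate}[(a)]
  \item Under every rule, $p^*$ is a $2$-equilibrium, and no coalition can more than double its joint
  revenue by deviating from it.
  \item If each engine sells one keyword, $p^*$ is a Nash equilibrium under every rule.
  \item Suppose that each engine sells one keyword and that Stage III is the following game.
  Advertisers see the prices and simultaneously divide their budgets among the options; each keyword
  serves them in the order of a fixed list until it is sold out; unserved money is returned. Then
  Stages II and III have a pure subgame perfect equilibrium with outcome $(p^*,b^*)$.
\end{enumerate}
\end{theo}
\begin{proof}
Let $F$ be as in Definition \ref{defn:adm}, and put $T=U\cup(F\setminus D)$. Suppose that $i$ uses
$k\in T$ in $b$ and uses an option $l\notin U\cup F$ in $b^*$. Then $r_{il}\geq\beta_i$, so
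admissibility gives $r_{ik}\geq\beta_i$, strictly if $k\in F$. But $r_{ik}<\beta_i$ for $k\in U$, and
$r_{ik}\leq\beta_i$ for $k\in F\setminus D$. This is a contradiction.

So every advertiser that uses a keyword of $T$ in $b$ spends its whole budget on
$U\cup F\subseteq T\cup D$ in $b^*$. Hence $R(T)\leq R^*(T)+R^*(D)$. The keywords of $T\setminus U$ are
sold out at their clearing prices, and subtracting them gives (\ref{eq:any}).

(a) If only the prices in $A$ change, then $U,D\subseteq A$. Every keyword outside $U$ earns at most
$p_k^*S_k$, so $R(A)\leq R^*(A)+R^*(D)\leq2R^*(A)$.

(b) A price cut lowers the capacity below the clearing revenue. After a price rise $D=\varnothing$, and
(\ref{eq:any}) applies.

(c) Use Lemma \ref{lem:quota} to choose a priority rule for the given lists that selects $b^*$ at
$p^*$. At each $p$, let the advertisers submit the selected allocation $b$; all submissions are then
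served. By (b), it remains to check that no advertiser wants to deviate.

Let $y\geq1$ be the lowest return among the options that $i$ uses. If $r_{il}>y$, then
$b_{il}=Q_{il}(z_l)<B_i$. So $l$ is sold out and nobody after $i$ in the list uses it. Therefore no
deviation lets $i$ spend more than $b_{il}$ on $l$. Its utility from any resulting spending $b'$ is
\begin{equation*}
  (y-1)B_i+\sum_l(r_{il}-y)b'_{il}\ \leq\ (y-1)B_i+\sum_{l:\,r_{il}>y}(r_{il}-y)b_{il},
\end{equation*}
and the right-hand side is its utility in $b$.
\end{proof}

\subsection{Rules Without Equilibrium}
With several keywords, an engine can combine a price cut with a price rise. The next example shows how
the rules respond to this deviation, whose idea is taken from \cite{LT}.

\begin{expl}
Engine 1 sells keywords $a$ and $s$ with supplies $1$ and $3$, and engine 2 sells $f$ with supply $4$.
Both advertisers have budget $4$. Advertiser 1 values only $a$ and $s$, at $3$ each, and advertiser 2
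values only $a$ and $f$, at $5$ each. All clearing prices equal $1$, and engine 1 earns $4$.

Now let $p_a=1/2$ and $p_s=3/2$. Advertiser 1 still spends its whole budget with engine 1, which
therefore earns $4+b_{2a}$. This is $4.5$ if the highest value is served first, and $4.25$ under
proportional rationing. Under the bid rule, the multipliers $1/2$ and $1/5$ give paced bids of $3/2$
and $1$ for $a$. Advertiser 1 keeps the keyword and the revenue stays at $4$.
\end{expl}

The example shows only that $p^*$ can fail. With two more keywords, we can exclude every other price
vector as well.

\begin{theo}\label{theo:only}
\begin{enumerate}[(a)]
  \item The score rule for $g$ has a pure Nash equilibrium in every market if and only if
  $g(r)=c\ln r+c'$ for constants $c>0$ and $c'$, that is, if and only if it is the bid rule.
  \item Proportional rationing, uniform rationing and priority by value each have a market with no pure
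  Nash equilibrium.
\end{enumerate}
All these counterexamples have two engines, two advertisers and five keywords.
\end{theo}
\begin{proof}
The ``if'' part of (a) follows from Lemma \ref{lem:LP} and Theorem \ref{theo:bid}. For the rest we use
one family of markets. Its parameters satisfy
\begin{equation}\label{eq:xy}
  x_1>y_1>1,\qquad x_2>y_2>1,\qquad x_1/y_1>x_2/y_2 .
\end{equation}
Choose $\theta\in(0,1)$ so that $u\triangleq\theta(x_1/y_1)/(x_2/y_2)>1$. Put $t=\theta y_2/x_2<1$ and
$h=tx_1=uy_1>1$. Choose $\sigma>1$ with $u\sigma>\sigma+1$, put $\delta=(1-\theta)/(2\sigma)$, and
choose $B$ with
\begin{equation}\label{eq:B}
  (1+\delta)(B-\sigma-1)>B .
\end{equation}
Both advertisers have budget $B$. The other data are in the table, together with a price vector
$\hat p$, where $w=1-t/(4\sigma)$.
\begin{center}
\begin{tabular}{l|ccc|cc}
   & \multicolumn{3}{c|}{engine 1} & \multicolumn{2}{c}{engine 2}\\
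  keyword & $a$ & $s_1$ & $s_2$ & $f_1$ & $f_2$\\ \hline
  supply & $1$ & $\sigma$ & $\sigma$ & $B-\sigma-1$ & $B-\sigma$\\
  value to advertiser 1 & $h$ & $h$ & $0$ & $h$ & $0$\\
  value to advertiser 2 & $\theta y_2$ & $0$ & $y_2$ & $0$ & $y_2$\\
  price $\hat p$ & $t$ & $u$ & $w$ & $1$ & $1$
\end{tabular}
\end{center}
All clearing prices equal $1$, with $R^*(\K_1)=2\sigma+1$ and $R^*(\K_2)=2B-2\sigma-1$. We first
restrict the possible equilibria.

\begin{lem}\label{lem:pin}
Under any rule, a Nash equilibrium of this market has $p_{f_1}=p_{f_2}=1$ and $R(\K_1)=2\sigma+1$.
\end{lem}
\begin{proof}
Any of $a,s_1,f_1$ that is priced below $1$ is sold out. Otherwise, by (\ref{eq:unsold}), advertiser 1
would use only those of the three that are priced below $1$, and their total capacity is less than $B$.
In the same way, if $p_a\geq\theta$, then either of $s_2,f_2$ is sold out when priced below $1$.
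Engine 1 can therefore approach $R^*(\K_1)$ by pricing everything just below $1$. The total budget is
$2B$, so in equilibrium
\begin{equation}\label{eq:shares}
  R(\K_1)\geq R^*(\K_1),\qquad R(\K_2)\leq R^*(\K_2).
\end{equation}

We claim that $p_a>\theta$. Otherwise $R_a\leq\theta$, and (\ref{eq:shares}) gives an index $i$ with
$R_{s_i}\geq\sigma(1+\delta)$. Then $p_{s_i}\geq1+\delta$, and the return of $s_i$ to advertiser $i$ is
at least $1$. Let engine 2 price $f_i$ just below $p_{s_i}$, and its other keyword $f_{i'}$ at $q<1$.

By (\ref{eq:B}), the capacity of $f_i$ exceeds $B$, so it is not sold out. Advertiser $i$ then uses
neither $s_i$ nor option $0$, and $f_i$ earns at least $B-1$. If $f_{i'}$ is not sold out, advertiser
$i'$ keeps no money, spends at most $\sigma$ on $s_{i'}$ and spends at most $1$ on $a$. Whether sold
out or not, $f_{i'}$ thus earns at least $q(B-\sigma-1)$. As $q\to1$, these bounds add up to
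$2B-\sigma-2=R^*(\K_2)+\sigma-1$. By (\ref{eq:shares}) the deviation is profitable, which proves the
claim.

Since $p_a>\theta$, engine 2 can approach $R^*(\K_2)$ by pricing just below $1$. Both inequalities in
(\ref{eq:shares}) are therefore equalities. Suppose that $p_{f_i}>1$ for some $i$. Take $\eps>0$ with
$1+\eps<\min\{p_{f_i},h,y_2\}$ and $1+(1+\eps)\sigma<B$. Let engine 1 price $s_i$ at $1+\eps$ and its
other two keywords at $q\in(\theta,1)$. These two are sold out. So is $s_i$, since otherwise advertiser
$i$ would spend all of $B$ on $a$ and $s_i$. For $q$ close to $1$, engine 1 gains. Hence
$p_{f_1},p_{f_2}\leq1$, and $R(\K_2)=R^*(\K_2)$ forces equality.
\end{proof}

By Lemma \ref{lem:pin}, engine 1 can move from any equilibrium to $\hat p$. Consider an admissible
allocation at $\hat p$. The returns of $a$ are $x_1$ and $x_2$.

Advertiser 1 cannot spend all of $B$ on $a$ and $f_1$, so it uses a worse option, and both keywords are
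sold out. Then $R_{s_1}\leq\sigma+1<u\sigma$. Thus $s_1$ is not sold out, advertiser 1 keeps no money,
and it uses $s_1$, whose return is $y_1$. Advertiser 2 cannot spend all of $B$ on $a$ and $s_2$. It
therefore uses an option of return at most $y_2$, and $s_2$ is sold out. Engine 1 earns
\begin{equation*}
  (\sigma+1)+b_{2a}+w\sigma=2\sigma+1+b_{2a}-t/4 .
\end{equation*}
So \emph{the market has no Nash equilibrium under any rule that gives advertiser 2 at least half of $a$
at $\hat p$}. It remains to check this condition.

For (b), take $(x_1,y_1,x_2,y_2)=(6,2,10,5)$. Both advertisers use options worse than $a$, so both
quotas for $a$ bind. Proportional and uniform quotas are equal, and each advertiser gets half. Under
priority by value, advertiser 2 comes first because $x_2>x_1$. Its quota is at most $t<B$, so the other
quota is zero and it gets all of $a$.

For (a), suppose that $g(e^z)$ is not affine in $z$. By continuity it is not midpoint-affine on
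$(0,\infty)$, so it has different increments on two intervals of equal length there. Slightly lengthen
the interval with the smaller increment. This gives parameters satisfying (\ref{eq:xy}) and
\begin{equation*}
  g(x_2)-g(y_2)>g(x_1)-g(y_1).
\end{equation*}
If $b_{1a}>0$, move a small amount of the money of advertiser 1 from $a$ to $s_1$. Move the same amount
of the money of advertiser 2 to $a$ from an option of return at most $y_2$. This increases the
objective of (\ref{eq:LP}). Hence the score rule gives all of $a$ to advertiser 2.
\end{proof}

\subsection{Limits of Approximate Equilibrium}
We finally examine whether the factor $2$ in Theorem \ref{theo:any} can be lowered, by a better
analysis or by other prices. With two advertisers there are two priority orders, each applied to all
keywords.

\begin{theo}\label{theo:lower}
Let $0<\eps<1/2$. Each of the following holds in some market with two advertisers, in which one engine
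sells two keywords and every other engine sells one.
\begin{enumerate}[(a)]
  \item No price vector is a $(2-\eps)$-equilibrium under both priority orders. In particular, $p^*$
  fails to be one under some order.
  \item Under one of the orders, there is no $\big(\frac{1+\sqrt5}{2}-\eps\big)$-equilibrium.
\end{enumerate}
\end{theo}
\begin{proof}
Engine 1 sells $a$ and $s$, and each of $N^2$ \emph{small} engines sells one keyword. All supplies and
both budgets equal $1$. Advertiser $H$ values $a$ at $N^2$, $s$ at $1$ and each small keyword at $1/N$.
Advertiser $L$ values only $a$, at $c\in(0,1)$. Put $W=N^2+N+1$ and $\omega=N^2/W$, and take $N$ so
large that $\omega>c$. Returns below are those of $H$ unless stated otherwise.

\emph{The allocation.} The keywords of return above $W$ cost less than $1$ in total. So $H$ always uses
an option of return at most $W$, and every keyword of return above $W$ belongs to $F$ and is sold out.
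If $p_a\geq c$, then $L$ buys nothing; for $p_a=c$ this is because $a\in F$ and its return to $L$ is
$1$. If $p_a<c$, both advertisers use options they rank below $a$. Both quotas then bind, and the first
in the order takes all of $a$.

Call $a$ \emph{blocked} if $p_a<c$ and $L$ is first. Call every keyword other than a blocked $a$
\emph{available}. Available keywords are sold only to $H$. By (\ref{eq:unsold}), an available keyword
$k$ with $r_{Hk}>1$ satisfies
\begin{equation}\label{eq:greedy}
  R_k\geq\min\Big\{p_k,\ 1-\sum_{l\neq k\ \mathrm{available},\ r_{Hl}\geq r_{Hk}}p_l\Big\}.
\end{equation}
Suppose that $H$ puts at least $Y>0$ on options of return at most $r$. The available keywords of higher
return are then sold out, and cost at most $1-Y$ in total. By (\ref{eq:greedy}),
\begin{equation}\label{eq:undercut}
  \mbox{a small engine that moves to a price $q<1/(Nr)$ earns at least $\min\{q,Y\}$.}
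\end{equation}

\emph{Three estimates.} Let $p$ be an $\alpha$-equilibrium under one of the orders, with $\alpha<2$.
Let $X$ be the total revenue of the small engines and $P$ the sum of their prices. We claim that
\begin{equation}\label{eq:three}
  \alpha R(\K_1)\geq\omega,\qquad P\leq\alpha X+1/N,\qquad X\geq1-4/N\ \mbox{ if $a$ is blocked.}
\end{equation}
The first estimate holds because $a$ is sold out at every price below $\omega$.

For the second, note that each small engine can sell out at a low enough price, so each has positive
revenue. By (\ref{eq:unsold}), those that are not sold out share one price $q\leq1/N$. Let $d$ be their
number and $Y$ their total revenue. If $d\leq1$, then $P\leq X+1/N$. If $d\geq2$, apply
(\ref{eq:undercut}) to the one that earns least, at prices just below $q$. This gives
$\min\{q,Y\}\leq\alpha Y/d<Y$. Hence $dq\leq\alpha Y$ and $P=X-Y+dq\leq\alpha X$.

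For the third, suppose that $a$ is blocked and $z=1-X>0$. Then $H$ puts at least $z/2$ on one of the
options $s$ and $0$, and that option has return at most $2/z$. By (\ref{eq:undercut}), each small engine
could earn arbitrarily close to $z/(2N)$. Summing gives $Nz/2\leq\alpha X\leq2$, as claimed.

\emph{Conclusion.} Let $L$ be first. If $p_a\geq c$, then $R(\K_1)\leq1-X$. By pricing $a$ just below
$c$ and $s$ just below $1$, engine 1 can approach $c+1-P$ or more, by (\ref{eq:greedy}). Thus
$\alpha(1-X)\geq1+c-\alpha X-1/N$, that is,
\begin{equation}\label{eq:open}
  \alpha\geq1+c-1/N .
\end{equation}
If $p_a<c$, then (\ref{eq:three}) gives $R(\K_1)\leq c+4/N$ and $\alpha\geq\omega/(c+4/N)$. For
$c=(\sqrt5-1)/2$, both bounds tend to $(1+\sqrt5)/2$ as $N\to\infty$. This proves (b).

For (a), let $p$ be an $\alpha$-equilibrium under both orders. If $p_a\geq c$, then (\ref{eq:open})
holds. If $p_a<c$, the order with $L$ first gives $P\geq1-4/N$. With $H$ first, $L$ buys nothing, so
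$X\leq1-R(\K_1)$ and (\ref{eq:three}) gives $P\leq\alpha-\omega+1/N$. Hence
$\alpha\geq1+\omega-5/N$. For $c$ close to $1$ and $N$ large, both bounds exceed $2-\eps$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}
We have studied the price competition of \cite{LC} with many engines and keywords, letting advertisers
respond to every price change. Under the bid rule, the clearing prices are an exact equilibrium and
equilibrium revenues are unique. No other score rule guarantees a pure equilibrium, and neither do the
three standard quota rules we examined. Every admissible rule still limits the gain from leaving the
clearing prices to a factor of $2$, and allows no gain with one keyword per engine.

Several questions remain. When prices may be tailored to a given priority rule, we have only placed the
best approximation factor between $(1+\sqrt5)/2$ and $2$, and our lower bounds use many engines. Our
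characterization is within the class of score rules, and it would be interesting to extend it to wider
classes. Under the bid rule we have not allowed advertisers to misreport values or choose their own
multipliers. Finally, we have kept the supplies fixed. Since Theorem \ref{theo:bid} determines the
revenues for every choice of supplies, it gives well-defined payoffs for studying the competition for
users in Stage I among many engines.

\end{document}
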